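\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\emp}{\widehat\nu^N}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
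\title[Empirical measures under a Bakry--\'Emery bound]{Empirical measures on manifolds under a Bakry--\'Emery bound: Gaussian rate and critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the $p$-Wasserstein distance between a probability measure $e^{-V}\Vol$ on an $m$-dimensional manifold and the empirical measure of $N$ independent samples, assuming only $\Ric+\Hess V\ge K>0$. No separate bound is placed on the Ricci curvature or on the potential. For $m\ge3$ we obtain the Gaussian rate $C_p\sqrt{m/K}\,N^{-1/m}$, for every $N$ when $p<2m/(1+\sqrt{4m-3})$, and for large $N$ on compact manifolds when $p<2m/(1+\sqrt m)$. The second exponent is critical: from this value on, the rate $N^{-1/m}$ fails. The main step is an $m$-dimensional Laplacian comparison along the geodesic between two independent samples, with an error that has exponential moments. We also obtain a Bishop--Gromov inequality with exponent $m$ at most points, and bounds on $\int e^{-\vartheta V}\dd\Vol$ for $\frac{\sqrt m-1}{\sqrt m+1}<\vartheta\le1$, where the lower threshold is optimal.
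\end{abstract}
\maketitle

\section{Introduction}

The speed at which an empirical measure approaches its law in Wasserstein distance is usually found by counting balls. On a manifold, the count comes from the Bishop--Gromov inequality, and therefore from a lower bound on the Ricci curvature. Junn\'e \cite{J} carries this out under the measure contraction property, and adds a transport inequality to pass from expectation to concentration. The standard criterion for a transport inequality is, however, a different curvature bound, namely the Bakry--\'Emery condition
\begin{equation}\label{eq:BE}
\Ric_V\coloneqq\Ric+\Hess V\ge K>0
\end{equation}
on the law $\nu=e^{-V}\Vol$. This condition gives no bound on the covering numbers of balls. A hyperbolic space of arbitrarily negative curvature satisfies it with $K=1$ when $V$ is a large multiple of the squared distance to a point.

We show that \eqref{eq:BE} is nevertheless enough. In dimension $m\ge3$ it leads to
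\begin{equation}\label{eq:intro}
\big(\E W_p^p(\emp,\nu)\big)^{1/p}\le C_p\sqrt{m/K}\,N^{-1/m},
\end{equation}
where $C_p$ depends only on $p$. Up to this constant, the right-hand side is the asymptotic error for the Gaussian measure with the same $m$ and $K$. What the geometry changes is the admissible range of $p$. Set
\begin{equation}\label{eq:exponents}
p_m^*\coloneqq\frac{2m}{1+\sqrt{4m-3}}\ <\ p_m\coloneqq\frac{2m}{1+\sqrt m}.
\end{equation}
We prove \eqref{eq:intro} for all $N$ when $p<p_m^*$, and for large $N$ on compact manifolds when $p<p_m$. For $p\ge p_m$ the rate $N^{-1/m}$ is false in general, although for the Gaussian measure it holds for all $p<m$.

The proof looks at the geodesic joining two independent samples. Given one endpoint and the direction, its length has a log-concave law. The other endpoint is therefore unlikely to lie where the weighted Jacobian has dropped much, or is dropping fast. This applies from both ends, and the potential cancels in the ratio of the two Jacobians. That cancellation brings the dimension $m$ back into the comparison theory.

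\subsection{Related literature}

Wasserstein rates under moment or covering assumptions are proved in \cite{BL,FG,WB}, and concentration estimates in \cite{BGV}. The effect of volume growth on noncompact manifolds is studied in \cite{AI,I} for quantization and in \cite{J} for empirical measures. These works treat general laws on a space whose covering numbers are controlled. Here the law is the weighted volume itself, and no such control is assumed.

For the Gaussian measure on $\R^m$, $m\ge3$, Ledoux--Zhu \cite{LZ} obtained the rate $N^{-1/m}$ for $p<m$. By Caffarelli's contraction theorem \cite{Ca}, their result extends to \eqref{eq:BE} on flat $\R^m$. The Riemannian version of that theorem, proposed by E.~Milman \cite{Mi2}, is false; see Dudarov--Mikulincer \cite{DM}. Our passage from volume estimates to transport uses the semigroup method of Ambrosio--Stra--Trevisan \cite{AST}, with the sample-dependent regularization time introduced in \cite{LZ}, and Wang's Harnack inequality \cite{W97}.

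The Laplacian and volume comparison theorems of Wei--Wylie \cite{WW} with finite-dimensional models require a bound on $V$ or on its radial derivative. Without such a bound, Bamler's theory of super Ricci flows \cite{Ba} gives a variance estimate and compactness, but not a power law for the measure of small balls. Retaining the square of the shape operator in the integrated Riccati inequality, as we do, is familiar from Colding--Naber \cite{CN}.

On $\R^m$, all positive powers of a log-concave density are integrable, with the quantitative bounds of Bobkov--Madiman \cite{BM} and Fradelizi--Madiman--Wang \cite{FMW}. On manifolds, Morgan \cite{Mo} showed that \eqref{eq:BE} forces $e^{-V}$ to be integrable. Theorem~\ref{thm:density} determines how far the power can be lowered. Our extremal example is modelled on the Grushin spaces of Pan--Wei \cite{PW}, Dai--Honda--Pan--Wei \cite{DHPW} and Pan \cite{Pa}.

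\subsection{Organization}

Section~\ref{sec:results} contains the definitions and statements. The comparison estimates are proved in Section~\ref{sec:comparison} and turned into Wasserstein bounds in Section~\ref{sec:transport}. The example is built in Section~\ref{sec:example}. The heat kernel estimates are derived in the appendix.

\section{Definitions and main results}\label{sec:results}

\subsection{Wasserstein distance and geometric setting}

Throughout, $(M,g)$ is a smooth connected Riemannian manifold of dimension $m\ge2$, either complete without boundary or compact with convex boundary. The function $V$ is smooth, $\nu=e^{-V}\Vol$ is a probability measure, and $L=\Delta-\nabla V\cdot\nabla$. We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$, $B(x,r)$ for open balls, and $\omega_m$ for the volume of the Euclidean unit ball. Constants $C,C_p,c_p,\dots$ are positive, may change from line to line, and depend only on their indices. In particular they never depend on $m$.

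\begin{definition}[Empirical measure and Wasserstein distance]
For $X^1,\dots,X^N$ independent with law $\nu$, let $\emp=\frac1N\sum_i\delta_{X^i}$. For $p\ge1$, the quantity $W_p^p(\mu,\nu)$ is the infimum of $\int d^p\dd\pi$ over the couplings $\pi$ of $\mu$ and $\nu$.
\end{definition}

\begin{definition}[Size]
The \emph{size} $\sigma$ of $\nu$ is the least number such that
\[
\iint d^2(x,y)\dd\nu(x)\dd\nu(y)\le\sigma^2
\qquad\text{and}\qquad
\Var_\nu(\phi)\le\sigma^2\|\nabla\phi\|_2^2
\]
for all Lipschitz $\phi$. We assume $\sigma<\infty$ wherever it appears.
\end{definition}

A Poincar\'e inequality implies exponential concentration of Lipschitz functions \cite{GM}, so
\begin{equation}\label{eq:moments}
\|d\|_{L^k(\nu\otimes\nu)}\le Ck\sigma,\qquad k\ge1.
\end{equation}
On a complete oriented manifold with $\Ric_V\ge0$, the size is comparable to the mean distance between two samples \cite[Theorem 1.5]{Mi}. We will only need the following bound. Its variance part is of the same kind as the estimate in \cite{Ba}, and we give a short direct proof.

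\begin{lemma}[Size under positive curvature]\label{lem:size}
If $\Ric_V\ge K>0$, then $\sigma^2\le Cm/K$.
\end{lemma}

\subsection{Comparison along random geodesics}

Call a pair $(x,y)$ \emph{regular} if $x,y$ are distinct interior points and $y\notin\operatorname{Cut}(x)$. This relation is symmetric, and for each interior $x$ it holds for almost every $y$. In the presence of a convex boundary, this uses that shortest paths between interior points stay in the interior \cite{BGS}.

\begin{definition}[Laplacian excess]
Let $K\le0$, let $(x,y)$ be regular, and let $y_r$ be the point at distance $r$ from $x$ on the minimizing geodesic to $y$. With $d_x=d(x,\cdot)$, set
\[
D(x,y)\coloneqq\int_0^{d(x,y)}\Big(Ld_x(y_r)-\frac{m-1}{r}+Kr\Big)_+\dd r .
\]
\end{definition}

For constant $V$ and $\Ric\ge0$, the classical Laplacian comparison says that $D=0$. For general $V$ the excess has no uniform bound, even for the Gaussian measure.

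\begin{theorem}[Laplacian comparison on average]\label{thm:laplace}
Assume $\Ric_V\ge K$ with $K\le0$, and let $1\le q<p_m^*$. Then
\[
\iint \exp\Big(\frac qm D(x,y)+\frac K2d^2(x,y)\Big)\dd\nu(x)\dd\nu(y)\le C_q .
\]
\end{theorem}

\begin{corollary}[Bishop--Gromov at most points]\label{cor:balls}
Let $1\le q<p_m^*$.
\begin{enumerate}[label=(\roman*)]
\item If $\Ric_V\ge K$ with $K\le0$, there is $\Lambda:M\to(0,\infty]$ with $\|\Lambda\|_q\le C_q$ such that, for all $x$ and $0<r\le R$,
\[
\frac{\nu(B(x,r))}{\nu(B(x,R))}\ge
\bigg(\frac{\big(e^{KR^2}\nu(B(x,R))\big)^{1/q}}{\Lambda(x)}\,\frac rR\bigg)^m .
\]
\item If $\Ric_V\ge0$, there is $\varrho:M\to(0,\infty]$ with $\|\varrho\|_q\le C_q\sigma$ such that, for all $x$ and $r>0$,
\[
\nu(B(x,r))\ge\min\big\{\tfrac12,\,(r/\varrho(x))^m\big\}.
\]
\end{enumerate}
\end{corollary}

By (ii) and Markov's inequality, for each $\eta\in(0,1)$ there is a single set of measure at least $1-\eta$ which, for every $\delta>0$, is covered by $\max\{2,(C_q\eta^{-1/q}\sigma/\delta)^m\}$ balls of radius $\delta$. This takes the place of Gromov's packing lemma. At the infinitesimal scale we reach the larger exponent $p_m$.

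\begin{theorem}[Moments of the density]\label{thm:density}
Assume $\Ric_V\ge0$, and let $1\le q<p_m$. Then
\[
\big\|e^{V/m}\big\|_q=\Big(\int_M e^{-(1-q/m)V}\dd\Vol\Big)^{1/q}\le C_q\,\omega_m^{1/m}\sigma .
\]
In particular, under \eqref{eq:BE}, $e^{-\vartheta V}$ is integrable whenever $\frac{\sqrt m-1}{\sqrt m+1}<\vartheta\le1$.
\end{theorem}

\subsection{Bounds for the expected Wasserstein distance}

We now state the main result. Together with Lemma~\ref{lem:size}, it gives \eqref{eq:intro}.

\begin{theorem}[Gaussian rate]\label{thm:main}
Let $m\ge3$ and $\Ric_V\ge0$. The estimate
\begin{equation}\label{eq:main}
\big(\E W_p^p(\emp,\nu)\big)^{1/p}\le C_p\,\sigma\,N^{-1/m}
\end{equation}
holds
\begin{enumerate}[label=(\roman*)]
\item for every $N\ge1$, if $1\le p<p_m^*$;
\item for every $N\ge N_0(M,g,V,p)$, if $M$ is compact and $1\le p<p_m$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Concentration]
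Let $m\ge3$, $\Ric_V\ge K>0$ and $1\le p<p_m^*$. For all $N\ge1$ and $\varepsilon>0$,
\[
\P\big(W_p(\emp,\nu)>\varepsilon\big)\le
\exp\Big(-\frac K2N^{2/\max\{2,p\}}\big(\varepsilon-C_p\sqrt{m/K}\,N^{-1/m}\big)_+^2\Big).
\]
\end{corollary}

\begin{proof}
As a function of the sample, $W_p(\emp,\nu)$ is $N^{-1/\max\{2,p\}}$-Lipschitz on $M^N$. By the Bakry--\'Emery criterion, tensorization and Herbst's argument \cite[Chapter 5]{BGL}, a $1$-Lipschitz function exceeds its $\nu^{\otimes N}$-mean by $t$ with probability at most $e^{-Kt^2/2}$. Now use \eqref{eq:intro}.
\end{proof}

\begin{theorem}[Critical exponent]\label{thm:sharp}
For every $m\ge3$, there are a complete metric and a potential on $\R\times S^{m-1}$ such that $\Ric_V\ge1$, $\|e^{V/m}\|_{p_m}=\infty$, and
\[
\lim_{N\to\infty}N^{p/m}\,\E W_p^p(\emp,\nu)=\infty\qquad\text{for every }p\ge p_m .
\]
Moreover, for $p\ge p_m$, the quantity $\liminf_N N^{p/m}\E W_p^p(\emp,\nu)$ is unbounded over compact $m$-manifolds with convex boundary and $\Ric_V\ge1$.
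\end{theorem}

\begin{remark}[Ranges of exponents]
For $m\ge3$, the ranges in Theorems~\ref{thm:density} and~\ref{thm:main}(ii) are thus exact, and the second contains $p=2$. The nonasymptotic statement (i) covers $W_1$ for $m\ge3$ and $W_2$ for $m\ge6$. Its range has the right order, since $p_m^*\sim\sqrt m$ and $p_m\sim2\sqrt m$. We do not know whether (i) holds for $p_m^*\le p<p_m$. The gap comes from the factor $2$ in Lemma~\ref{lem:matrix}.
\end{remark}

\section{Proofs of the comparison estimates}\label{sec:comparison}

\subsection{The two Jacobians of a geodesic}

Assume $\Ric_V\ge K$ with $K\le0$, and put $n=m-1$. Let $(x,y)$ be regular, $\ell=d(x,y)$, and let $\gamma:[0,1]\to M$ be the minimizing geodesic from $x$ to $y$. In a parallel orthonormal frame of $\dot\gamma^\perp$, let $J_0,J_1$ be the $n\times n$ matrix Jacobi fields with
\[
J_0(0)=J_1(1)=0,\qquad J_0'(0)=-J_1'(1)=I .
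\]
The symmetric matrices $S_i=J_i'J_i^{-1}$ are smooth on $(0,1]$ and $[0,1)$ respectively, and $tS_0(t)\to I$ as $t\to0$. Both solve the Riccati equation $S'+S^2+\mathcal R=0$, where $\tr\mathcal R=\Ric(\dot\gamma,\dot\gamma)$. Define
\begin{align*}
a(t)&=\log\det J_0(t)-V(\gamma(t))+\tfrac12K\ell^2t^2,\\
b(t)&=\log\det J_1(t)-V(\gamma(t))+\tfrac12K\ell^2(1-t)^2 .
\end{align*}
With $|\cdot|$ the Hilbert--Schmidt norm, $a''=-|S_0|^2-\Ric_V(\dot\gamma,\dot\gamma)+K\ell^2$, and likewise for $b$. Hence
\begin{equation}\label{eq:basic}
a''\le-|S_0|^2,\qquad b''\le-|S_1|^2,\qquad
a'-b'=\tr(S_0-S_1)+K\ell^2\le\tr(S_0-S_1).
\end{equation}
The potential does not appear in the last relation. In this notation,
\begin{equation}\label{eq:D}
D(x,y)=\int_0^1\Big(a'(t)-\frac nt\Big)_+\dd t .
\end{equation}

We measure how far and how fast $b$ has dropped at the endpoint $x$ by
\[
\xi\coloneqq\max b-b(0)=\int_0^1(b')_+\dd t,\qquad
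\zeta\coloneqq b'(0)_+\int_0^1e^{b-\max b}\dd t,\qquad
\lambda\coloneqq\log(1+\zeta).
\]
Exchanging $x$ and $y$ exchanges $a(t)$ with $b(1-t)$, and $S_0(t)$ with $-S_1(1-t)$. We write $\bar\xi,\bar\lambda$ for the values of $\xi,\lambda$ at $(y,x)$, and set
\[
E\coloneqq n+\xi+\bar\xi\ge1 .
\]

\subsection{Preliminary results}

The first lemma is the only probabilistic one. The other three concern a single geodesic.

\begin{lemma}[Position of an endpoint]\label{lem:ray}
For every interior $y$ and $0\le\theta<1$,
\[
\int_Me^{\theta\xi+\lambda}\,e^{K\ell^2/2}\dd\nu(x)\le\frac2{1-\theta}.
\]
\end{lemma}

\begin{proof}
Write the measure $e^{K\ell^2/2}\dd\nu(x)$ in polar coordinates about $y$. On each ray, up to the cut locus or the boundary, it has a density $e^{w(\ell)}$, and $b(t)=w((1-t)\ell)-n\log\ell$. Thus $w$ is concave and $w(0+)=-\infty$. Let $Z=\int e^w$ be the mass of the ray. The total mass is at most $1$, so it suffices to bound the integral over the ray by $2Z/(1-\theta)$.

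If $w$ is nondecreasing, then $\xi=\zeta=0$ on the ray. Otherwise $w$ attains its maximum $w_*$ at some $\ell_*$. For $\ell\le\ell_*$ we have $\xi=\zeta=0$, while for $\ell>\ell_*$,
\[
\xi=w_*-w(\ell),\qquad \zeta=-w'(\ell)\int_0^\ell e^{w-w_*}\le Ze^{-w_*}\,\xi'(\ell).
\]
Therefore
\[
\int e^{\theta\xi}\zeta e^w\dd\ell\le Z\int_0^\infty e^{-(1-\theta)\xi}\dd\xi=\frac Z{1-\theta}.
\]
By convexity, $(1-\theta)\xi(\ell_*+h)\ge\xi(\ell_*+(1-\theta)h)$. A change of variables gives $\int_{\ell>\ell_*}e^{\theta\xi}e^w\le(1-\theta)^{-1}\int_{\ell>\ell_*}e^w$, hence $\int e^{\theta\xi}e^w\le Z/(1-\theta)$. Add the two bounds.
\end{proof}

\begin{lemma}[Interior slopes]\label{lem:middle}
Let $z=a'+b'$. Then
\begin{equation}\label{eq:z}
-\frac{4E}{1-t}\le z(t)\le\frac{4E}t,\qquad0<t<1,
\end{equation}
and
\begin{equation}\label{eq:slopes}
a'(t)\le\frac{8E}t,\qquad b'(1-t)\ge-\frac{8E}t,\qquad0<t\le\tfrac12 .
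\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:basic},
\begin{equation}\label{eq:riccati}
(a'-b')_+^2\le n|S_0-S_1|^2\le-2nz' .
\end{equation}
Fix $t\in(0,1)$. Concavity gives $t'b'(t')\le b(t')-b(0)\le\xi$ for all $t'$. On $[t/2,t]$, the nonincreasing function $f=z-4\xi/t$ therefore satisfies $a'-b'=z-2b'\ge f$. If $f(t)>0$, then $f>0$ on this interval, and \eqref{eq:riccati} gives $(1/f)'\ge1/(2n)$. Hence $f(t)\le4n/t$. This proves the upper bound in \eqref{eq:z}, and the lower bound follows by symmetry.

Now let $t\le1/2$. By \eqref{eq:riccati} and \eqref{eq:z},
\[
\int_{t/2}^t(a'-b')_+^2\le2n\big(z(t/2)-z(t)\big)\le\frac{24nE}t .
\]
Since $n\le E$, some $t'\in[t/2,t]$ has $(a'-b')(t')\le7E/t$. Then
\[
2a'(t)\le2a'(t')=z(t')+(a'-b')(t')\le15E/t .
\]
The bound on $b'$ is symmetric.
\end{proof}

\begin{lemma}[Shape operator near an endpoint]\label{lem:shape}
For $0<\eta\le1/2$,
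\[
\int_0^{1-\eta}|S_1|\dd t\le\sqrt{\xi\lambda}+6\sqrt{E/\eta}.
\]
\end{lemma}

\begin{proof}
Let $t_*$ maximize $b$. If $t_*\ge1/4$, concavity and $\xi\le E$ give $b\ge\max b-1$ on $[t_*-t_*/E,t_*]$. If $t_*<1/4$, the same holds on $[t_*,t_*+1/(16E)]$, because $b'\ge-16E$ on $[0,1/2]$ by \eqref{eq:slopes}. In both cases $\int_0^1e^{b-\max b}\ge1/(44E)$, so that
\[
b'(0)\le44E\zeta .
\]
The set $A=\{t\in[0,1-\eta]:b'(t)>44E\}$ is an initial interval, possibly empty. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
\int_A|S_1|\le\Big(\int_Ab'\Big)^{1/2}\Big(\int_A\frac{-b''}{b'}\Big)^{1/2}\le\sqrt{\xi\lambda}.
\]
On the rest of $[0,1-\eta]$, we have $-8E/\eta\le b'\le44E$. The integral of $|S_1|^2\le-b''$ there is at most $30E/\eta$, and Cauchy--Schwarz concludes.
\end{proof}

\begin{lemma}[Difference of the shape operators]\label{lem:matrix}
For $0<t_0<1$,
\[
\int_0^{t_0}\Big(\tr(S_0-S_1)-\frac nt\Big)_+\dd t\le2\sqrt n\int_0^{t_0}|S_1|\dd t .
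\]
\end{lemma}

\begin{proof}
Let $Q=t(S_0-S_1)$, so that $Q(0+)=I$. Subtracting the two Riccati equations removes the curvature:
\[
Q'=\frac{Q-Q^2}t-QS_1-S_1Q .
\]
Let $\chi:\R\to[0,1]$ be continuous and zero on $(-\infty,1]$. Let $\phi\ge0$ be the $C^1$ function that vanishes on $(-\infty,1]$ and satisfies $r\phi'(r)=\chi(r)$. Then
\[
\big(\tr\phi(Q)\big)'=\tr\big(\phi'(Q)Q'\big)=-\frac1t\tr\big(\chi(Q)(Q-I)\big)-2\tr\big(\chi(Q)S_1\big).
\]
Integrate, using $\phi(I)=0$, $\phi\ge0$ and $|\chi(Q)|\le\sqrt n$. Letting $\chi$ increase to $\mathbf 1_{(1,\infty)}$, we obtain
\[
\int_0^{t_0}\frac{\tr\big((Q-I)_+\big)}t\dd t\le2\sqrt n\int_0^{t_0}|S_1|\dd t .
\]
Finally, $(\tr Q-n)_+\le\tr((Q-I)_+)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The Poincar\'e inequality holds with constant $1/K$ by the Bakry--\'Emery criterion \cite{BGL,W13}. For the distance, apply the construction above with lower curvature bound $0$. Then $z'\le-2\Ric_V(\dot\gamma,\dot\gamma)\le-2K\ell^2$, so \eqref{eq:z} gives $K\ell^2\le z(1/4)-z(3/4)\le32E$. By Lemma~\ref{lem:ray} and $\xi\le e^{\xi/2}$, the mean of $E$ is at most $n+8$.
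\end{proof}

\subsection{Laplacian and volume comparison}

We will use twice the following observation. For $0<\varepsilon<1$ and $\eta=\varepsilon/17$,
\begin{equation}\label{eq:error}
12\sqrt{nE/\eta}+16\eta E\le17\eta E+36n/\eta^2\le\varepsilon(\xi+\bar\xi)+C_\varepsilon n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
We bound $D$ on each geodesic and then integrate.

\step{Step 1 (One geodesic).}
Split \eqref{eq:D} at $1-\eta$. On the first part use $a'\le b'+\tr(S_0-S_1)$ and Lemmas~\ref{lem:matrix} and~\ref{lem:shape}. On the second use $a'\le a'(1/2)\le16E$. With \eqref{eq:error}, this gives
\begin{equation}\label{eq:pointwise}
D\le\xi+2\sqrt{n\xi\lambda}+\varepsilon(\xi+\bar\xi)+C_\varepsilon n .
\end{equation}

\step{Step 2 (Choice of parameters).}
Put $s=q/m$. The condition $q<p_m^*$ means $s+ns^2<1$. For fixed $q$, the left-hand side tends to $0$ as $m\to\infty$. So there is $\theta\in(0,1)$, depending only on $q$, with $s+ns^2\le\theta^2$ for every admissible $m$. Then
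\begin{equation}\label{eq:young}
s\xi+2s\sqrt{n\xi\lambda}\le\Big(s+\frac{ns^2}\theta\Big)\xi+\theta\lambda\le\theta(\xi+\lambda).
\end{equation}
Take $\varepsilon=(1-\theta)/4$ and $\theta'=(1-3\varepsilon)/(1-2\varepsilon)<1$. Since $s\le1$ and $ns\le q$, inequality \eqref{eq:pointwise} yields
\[
e^{sD}\le C_q\big(e^{\theta'\xi+\lambda}\big)^{1-2\varepsilon}\big(e^{\bar\xi/2}\big)^{2\varepsilon}.
\]
Integrate against the symmetric measure $e^{Kd^2/2}\,\nu\otimes\nu$, and apply H\"older's inequality and Lemma~\ref{lem:ray}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balls}]
(i) Let $s=q/m\le1$. Set $\Lambda(x)^q=\int e^{sD+K\ell^2/2}\dd\nu(y)$ for interior $x$, and $\Lambda=\infty$ on the boundary. Theorem~\ref{thm:laplace} gives $\|\Lambda\|_q\le C_q$.

Fix an interior $x$ and put $t=r/R$. By \eqref{eq:D}, $a(t)\ge a(1)+n\log t-D$. The polar density $f$ of $\nu$ on a ray from $x$ therefore satisfies $f(t\ell)\ge t^ne^{-D+K\ell^2/2}f(\ell)$. Integrating over $\ell<R$ and over all rays, we find
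\[
\nu(B(x,r))\ge t^me^{KR^2/2}\int_{B}e^{-D}\dd\nu(y),\qquad B=B(x,R).
\]
By Jensen's inequality,
\[
\frac1{\nu(B)}\int_Be^{-D}\dd\nu\ge\Big(\frac1{\nu(B)}\int_Be^{sD}\dd\nu\Big)^{-1/s}
\ge\big(e^{KR^2/2}\nu(B)\big)^{1/s}\Lambda(x)^{-m}.
\]
This proves (i), because $K\le0$ and $s\le1$.

(ii) Since $p_m^*\to\infty$, we can choose $q'>q$, depending only on $q$, such that $q'<p_m^*$ whenever $q<p_m^*$. Apply (i) with $q'$, $K=0$ and $R(x)=2\int d(x,y)\dd\nu(y)$. As $\nu(B(x,R(x)))\ge1/2$, the volume bound holds with $\varrho=4\Lambda R$. H\"older's inequality and \eqref{eq:moments} give $\|\varrho\|_q\le C_q\sigma$.
\end{proof}

\subsection{Moments of the density}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We take $K=0$ and compare $V(x)$ with the value of $V$ at a typical point.

\step{Step 1 (One geodesic).}
By the definitions of $a$ and $b$,
\[
V(x)-V(y)=\int_0^{1-\eta}(b'-\tr S_1)\dd t+\int_{1-\eta}^1(a'-\tr S_0)\dd t .
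\]
Use $|\tr S_i|\le\sqrt n\,|S_i|$, and $a'\le16E$ in the second integral. Lemma~\ref{lem:shape} bounds the integral of $|S_1|$. Applied to the pair $(y,x)$, it also gives $\int_{1/2}^1|S_0|\le(\bar\xi\bar\lambda)^{1/2}+6\sqrt{2E}$. With \eqref{eq:error}, we obtain
\begin{equation}\label{eq:oscillation}
V(x)-V(y)\le\xi+\sqrt{n\xi\lambda}+\sqrt{n\bar\xi\bar\lambda}+\varepsilon(\xi+\bar\xi)+C_\varepsilon n .
\end{equation}

\step{Step 2 (Choice of the second endpoint).}
Fix an interior $x$. By Lemma~\ref{lem:ray} and Markov's inequality, $\bar\xi/2+\bar\lambda\le\log16$ on a set of points $y$ of measure at least $3/4$. Next apply Corollary~\ref{cor:balls}(ii) with exponent $1<p_m^*$. Letting $r\to0$ gives $e^{V}\le\omega_m\varrho^m$ in the interior, so $e^{V(y)}\le\omega_m(C\sigma)^m$ on a set of measure at least $3/4$. On the intersection, which has measure at least $1/2$, inequality \eqref{eq:oscillation} becomes
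\begin{equation}\label{eq:good}
V(x)\le\log(\omega_m\sigma^m)+(1+\varepsilon)\xi+\sqrt{n\xi\lambda}+C_\varepsilon m .
\end{equation}

\step{Step 3 (Averaging).}
With $s=q/m$, the condition $q<p_m$ means $s+ns^2/4<1$. As before, $s+ns^2/4\le\theta^2$ for some $\theta<1$ depending only on $q$. Inequality \eqref{eq:young}, with $n/4$ in place of $n$, gives $s\xi+s\sqrt{n\xi\lambda}\le\theta(\xi+\lambda)$. Take $\varepsilon=(1-\theta)/2$. Multiplying \eqref{eq:good} by $s$, exponentiating and averaging in $y$, we find
\[
e^{sV(x)}\le C_q(\omega_m\sigma^m)^s\int_Me^{(\theta+\varepsilon)\xi+\lambda}\dd\nu(y).
\]
Integrate in $x$ and use Lemma~\ref{lem:ray}. The last assertion follows from $1-p_m/m=\frac{\sqrt m-1}{\sqrt m+1}$, Lemma~\ref{lem:size}, and the monotonicity of $\|\cdot\|_q$ in $q>0$.
\end{proof}

\section{Proofs for empirical measures}\label{sec:transport}

Assume $\Ric_V\ge0$. Let $P_u=e^{uL}$, with Neumann conditions if there is a boundary, and let $h_u(x,z)$ be its symmetric kernel with respect to $\nu$. The following facts are proved in Appendix~\ref{app:heat}. Part (d) is due to Peyre \cite{Pe} and Ledoux \cite{Le}.

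\begin{lemma}[Semigroup estimates]\label{lem:heat}
Let $1<p<\infty$, $p'=p/(p-1)$ and $u>0$.
\begin{enumerate}[label=(\alph*)]
\item For $k>1$, $\displaystyle\int h_u(x,z)^k\dd\nu(z)\le\big(e^{km/4}/\nu(B(x,\sqrt{mu}))\big)^{k-1}$.
\item $\|\nabla P_uF\|_p\le C_pu^{-1/2}e^{-c_pu/\sigma^2}\|F\|_p$.
\item $W_p(\delta_x,h_u(x,\cdot)\nu)\le\int_0^uI_v(x)\dd v$, for functions $I_v\ge0$ that satisfy $\|I_v\|_k\le C_k\sqrt{m/v}$ for all $k\ge\max\{2,p\}$.
\item If a probability density $f$ satisfies $\int\phi(f-1)\dd\nu\le H\|\nabla\phi\|_{p'}$ for all bounded Lipschitz $\phi$, then $W_p(f\nu,\nu)\le pH$.
\end{enumerate}
\end{lemma}

\begin{proposition}[From small balls to transport]\label{prop:transport}
Let $1<p<q\le m\min\{1,p/2\}$. Suppose that, for some $v_0>0$ and some positive $\varrho\in L^q(\nu)$,
\[
\nu(B(x,r))\ge\min\{v_0,(r/\varrho(x))^m\}\qquad\text{for all }x\in M,\ r>0.
\]
Then, for every $N\ge1$,
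\[
\big(\E W_p^p(\emp,\nu)\big)^{1/p}\le C_{p,q}\big(\|\varrho\|_qN^{-1/m}+\sigma(Nv_0)^{-q/(mp)}\big).
\]
\end{proposition}

\begin{proof}
As in \cite{LZ}, each sample is smoothed for a time that depends on its position. Put $k_0=\max\{2,p\}$, $c_0=e^{k_0/4}$, and
\[
\tau(x)=\frac{c_0^2\varrho(x)^2}{mN^{2/m}},\qquad
u_0=\frac{c_0^2\|\varrho\|_q^2}{mN^{2/m}},\qquad
\kappa=c_0(Nv_0)^{-1/m}.
\]
If $\kappa>1$, the claim follows from $\E W_p^p\le\iint d^p\dd\nu\dd\nu$ and \eqref{eq:moments}. So assume $\kappa\le1$, and let $\kappa_u(x)=\max\{\kappa,\sqrt{\tau(x)/u}\}$. By Lemma~\ref{lem:heat}(a),
\begin{equation}\label{eq:kernel}
\int h_u(x,z)^k\dd\nu(z)\le\big(N\kappa_u(x)^m\big)^{k-1},\qquad1<k\le k_0 .
\end{equation}
Define the random density $f=\frac1N\sum_ih_{2\tau(X^i)}(X^i,\cdot)$.

\step{Step 1 (Cost of smoothing).}
Choose $k\ge k_0$ with $q(1/p-1/k)>1$. Note that $\nu(\tau>u)\le\min\{1,(u_0/u)^{q/2}\}$. By convexity of $W_p^p$, Lemma~\ref{lem:heat}(c), and the inequalities of Minkowski and H\"older,
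\begin{equation}\label{eq:smoothing}
\begin{aligned}
\big(\E W_p^p(\emp,f\nu)\big)^{1/p}
&\le\int_0^\infty\|\mathbf 1_{\{2\tau>u\}}I_u\|_p\dd u\\
&\le C_k\sqrt m\int_0^\infty\nu(2\tau>u)^{\frac1p-\frac1k}\frac{\dd u}{\sqrt u}
\le C_{p,q}\sqrt{mu_0}.
\end{aligned}
\end{equation}

\step{Step 2 (Linearization).}
Set
\[
F_u=\frac1N\sum_{i=1}^N\mathbf 1_{\{\tau(X^i)\le u\}}h_u(X^i,\cdot)-1 .
\]
For bounded Lipschitz $\phi$, the Poincar\'e inequality and $h_1(x,\cdot)\in L^2(\nu)$ imply $P_u\phi(x)\to\int\phi\dd\nu$ as $u\to\infty$. Hence
\[
\int\phi(f-1)\dd\nu=-\frac1N\sum_i\int_{\tau(X^i)}^\infty\frac{\dd}{\dd u}P_{2u}\phi(X^i)\dd u
=2\int_0^\infty\!\!\int\nabla\phi\cdot\nabla P_uF_u\dd\nu\dd u .
\]
Parts (d) and (b) of Lemma~\ref{lem:heat} and Minkowski's inequality give
\begin{equation}\label{eq:linear}
\big(\E W_p^p(f\nu,\nu)\big)^{1/p}\le C_p\int_0^\infty e^{-c_pu/\sigma^2}\big(\E\|F_u\|_p^p\big)^{1/p}\frac{\dd u}{\sqrt u}.
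\end{equation}

\step{Step 3 (Fluctuations at one scale).}
We claim that
\begin{equation}\label{eq:fluctuation}
\E\|F_u\|_p^p\le C_p\Theta,\qquad\text{where}\quad
\Theta\coloneqq\int\min\{1,\kappa_u\}^q\dd\nu\le\kappa^q+\min\{1,(u_0/u)^{q/2}\}.
\end{equation}
Let $A=\{\tau>u\}$. Then $\nu(A)\le\Theta$, and $\kappa_u\le1$ on $A^c$. The mean $\E F_u=-P_u\mathbf 1_A$ satisfies $\|\E F_u\|_p^p\le\Theta$. The variance of $F_u(z)$ is at most
\[
G(z)=\frac1N\int_{A^c}h_u(x,z)^2\dd\nu(x).
\]

Suppose $p\ge2$. Rosenthal's inequality \cite{Ro} gives
\[
\E|F_u(z)-\E F_u(z)|^p\le C_p\Big(G(z)^{p/2}+N^{1-p}\int_{A^c}h_u(x,z)^p\dd\nu(x)\Big).
\]
By Jensen's inequality for the probability measure $h_u(\cdot,z)\nu$, we have
\[
G(z)^{p/2}\le N^{-p/2}\int_{A^c}h_u(x,z)^{1+p/2}\dd\nu(x).
\]
Integrate in $z$ and use \eqref{eq:kernel}. The result is at most $C_p\int_{A^c}(\kappa_u^{mp/2}+\kappa_u^{m(p-1)})\dd\nu\le2C_p\Theta$, since $q\le m$.

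Suppose $p<2$. Then $\E|F_u(z)-\E F_u(z)|^p\le G(z)^{p/2}$. On $A^c$, the symmetry of $h_u$ and \eqref{eq:kernel} give $G^{p/2}\le\kappa_u^{mp/2}\le\kappa_u^q$. Also $\int G\dd\nu\le\int_{A^c}\kappa_u^m\dd\nu\le\Theta$, so H\"older's inequality gives $\int_AG^{p/2}\dd\nu\le\nu(A)^{1-p/2}\Theta^{p/2}\le\Theta$. This proves \eqref{eq:fluctuation}.

\step{Step 4 (Conclusion).}
Since $q>p$, inserting \eqref{eq:fluctuation} in \eqref{eq:linear} gives the bound $C_{p,q}(\sigma\kappa^{q/p}+\sqrt{u_0})$. Add \eqref{eq:smoothing}, and recall that $\sqrt{mu_0}=c_0\|\varrho\|_qN^{-1/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m\ge3$ we have $3/2\le p_m^*<p_m<m$. Since $W_1\le W_{5/4}$, we may assume $p>1$. Both sequences in \eqref{eq:exponents} tend to infinity. We can therefore choose $q\in(p,3p/2]$, depending only on $p$, such that $p<p_m^*$ implies $q<p_m^*$, and $p<p_m$ implies $q<p_m$. In both cases $q\le m\min\{1,p/2\}$.

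For (i), apply Proposition~\ref{prop:transport} with $v_0=1/2$ and the function $\varrho$ of Corollary~\ref{cor:balls}(ii).

For (ii), compactness provides $r_0>0$ such that $\nu(B(x,r))\ge\frac14\omega_me^{-V(x)}r^m$ for all $x$ and $r\le r_0$. Apply Proposition~\ref{prop:transport} with
\[
\varrho=(4e^V/\omega_m)^{1/m},\qquad v_0=\inf_x\nu(B(x,r_0))>0 .
\]
Theorem~\ref{thm:density} gives $\|\varrho\|_q\le C_q\sigma$. Since $q>p$, we have $(Nv_0)^{-q/(mp)}\le N^{-1/m}$ for large $N$.
\end{proof}

\section{An example at the critical exponent}\label{sec:example}

We first recall the nearest-neighbour lower bound $W_p^p(\emp,\nu)\ge\int\min_id^p(x,X^i)\dd\nu(x)$. For interior $x$,
\[
\P\big(N^{1/m}\min_id(x,X^i)\ge r\big)=\big(1-\nu(B(x,rN^{-1/m}))\big)^N\longrightarrow\exp\big(-\omega_me^{-V(x)}r^m\big).
\]
By Fatou's lemma,
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}N^{p/m}\,\E W_p^p(\emp,\nu)\ge\Gamma(1+p/m)\,\omega_m^{-p/m}\,\big\|e^{V/m}\big\|_p^p .
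\end{equation}
For the Gaussian measure with covariance $K^{-1}I$ we have $e^{V/m}\ge\sqrt{2\pi/K}$. Since $\omega_m^{-1/m}\ge c\sqrt m$, the factor $\sqrt{m/K}$ in \eqref{eq:intro} is optimal.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $n=m-1\ge2$ and
\[
s=\frac{p_m}m=\frac2{1+\sqrt m},\qquad\beta=\frac1{\sqrt m-1},\qquad\alpha=n\beta^2=\frac{\sqrt m+1}{\sqrt m-1}>1 .
\]
Note that $ns\beta=2$ and $(1-s)\alpha=1$.

\step{Step 1 (Curvature).}
Let $\varphi:\R\to(-\pi/2,\pi/2)$ be smooth and odd, with $0\le\varphi'\le1$ and $\varphi(r)\to\pi/2$ as $r\to\infty$. Define even functions $j>0$ and $w$ by
\[
u\coloneqq j'/j=\beta\tan\varphi,\qquad w''=-\alpha\sec^2\varphi .
\]
On $\R\times S^n$, take the complete metric $g=\mathrm dr^2+j^2g_{S^n}$ and $V=n\log j-w$. Then $e^{-V}\Vol=e^w\dd r\otimes\Vol_{S^n}$ is finite, and we choose $w(0)$ to normalize it. By the warped product formulas, $\Ric_V$ is diagonal, with radial and tangential eigenvalues
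\[
-w''-nu^2\qquad\text{and}\qquad\frac{n-1}{j^2}-u'-w'u .
\]
The first equals $\alpha>1$. Since $\varphi'\le1$, we have $-w'\ge\alpha\tan\varphi$ for $r\ge0$. By parity, everywhere
\[
-u'-w'u\ge-\beta+(\alpha-1)\beta\tan^2\varphi .
\]
This is at least $1$ outside a compact set. Choosing $j(0)$ small, we obtain $\Ric_V\ge1$ on the whole manifold.

\step{Step 2 (Choice of $\varphi$).}
Up to a positive factor, $\int e^{sV}\dd\nu=\int_\R e^\Phi\dd r$, where $\Phi$ is $ns\log j+(1-s)w$ minus its value at $0$. Thus
\[
\Phi(0)=\Phi'(0)=0,\qquad\Phi''=(2\varphi'-1)\sec^2\varphi .
\]
On an interval where $\varphi'=1$, the function $\Phi+\log\cos\varphi$ is affine. If we kept $\varphi'=1$ until $\varphi$ reached $\pi/2$, the integral of $e^\Phi$ would therefore diverge.

Start from $\varphi(r)=r$ near $0$, and proceed by stages $k=1,2,\dots$. At stage $k$, keep $\varphi'=1$ until $\int_0^re^\Phi\ge k$ and $\varphi\ge\pi/2-1/k$. This happens while $\varphi<\pi/2$. Then lower $\varphi'$ smoothly to $0$, keep it there for one unit of length, and raise it smoothly to $1$. Make the two transitions so short that $\varphi$ stays below $\pi/2$. The stages exhaust $[0,\infty)$, and we extend $\varphi$ as an odd function. We obtain $\|e^{V/m}\|_{p_m}=\infty$.

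\step{Step 3 (Conclusion).}
The first assertion now follows from \eqref{eq:lower}. The compact manifolds $[-R,R]\times S^n$ have convex boundary, because $j$ increases outward. With the normalized restriction of $\nu$, they satisfy $\Ric_V\ge1$, and $\|e^{V/m}\|_{p_m}\to\infty$ as $R\to\infty$. The second assertion follows from \eqref{eq:lower} as well.
\end{proof}

\appendix
\section{Semigroup estimates}\label{app:heat}

We use Wang's Harnack inequality \cite{W97}; see \cite[Chapters 2 and 3]{W13}, which also covers convex boundaries. If $\Ric_V\ge0$, then for $k>1$, $k'=k/(k-1)$ and bounded measurable $F\ge0$,
\begin{equation}\label{eq:harnack}
\big(P_uF(x)\big)^{k'}\le P_u(F^{k'})(y)\,\exp\Big(\frac{k\,d^2(x,y)}{4u}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
(a) Integrate \eqref{eq:harnack} over $y\in B(x,\sqrt{mu})$, and take the supremum over $\|F\|_{k'}\le1$.

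(b) By duality in $L^k(h_u(y,\cdot)\nu)$, inequality \eqref{eq:harnack} says that
\[
\int\Big(\frac{h_u(x,z)}{h_u(y,z)}\Big)^kh_u(y,z)\dd\nu(z)\le\exp\Big(\frac{k(k-1)d^2(x,y)}{4u}\Big).
\]
Let $y$ be interior and $v\in T_yM$ nonzero. Take $x=\exp_y(v/k)$ and let $k\to\infty$. Fatou's lemma gives
\[
\int e^{v\cdot\nabla_y\log h_u(y,z)}h_u(y,z)\dd\nu(z)\le e^{|v|^2/(4u)} .
\]
Consequently, for unit $v$ and $k\ge1$,
\begin{equation}\label{eq:score}
\int|v\cdot\nabla_y\log h_u(y,z)|^kh_u(y,z)\dd\nu(z)\le C_ku^{-k/2}.
\end{equation}
For $F\in C_c(M)$, H\"older's inequality then gives $|\nabla P_uF|\le C_pu^{-1/2}(P_u|F|^p)^{1/p}$. By density, $\|\nabla P_uF\|_p\le C_pu^{-1/2}\|F\|_p$ on $L^p(\nu)$.

The operator $F\mapsto P_uF-\int F\dd\nu$ has norm at most $e^{-u/\sigma^2}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By interpolation its norm on $L^p$ is at most $2e^{-c_pu/\sigma^2}$. Writing $P_u=P_{u/2}P_{u/2}$ proves (b).

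(c) Define
\[
I_u(x)^p=\int|\nabla_z\log h_u(x,z)|^ph_u(x,z)\dd\nu(z).
\]
For $k\ge\max\{2,p\}$, Jensen's inequality gives $\|I_u\|_k^k\le\iint|\nabla_z\log h_u|^kh_u\dd\nu\dd\nu$. Integrate first in $x$, and apply \eqref{eq:score} to an orthonormal basis of $T_zM$, using the symmetry of $h_u$. This yields $\|I_u\|_k\le C_k\sqrt{m/u}$.

Fix $x$, and let $\phi=(\varepsilon+\min\{d_x,R\})^p$ and $Y(u)=P_u\phi(x)$. Then $Y(0+)=\varepsilon^p$ and
\[
Y'(u)=-\int\nabla\phi\cdot\nabla_zh_u(x,z)\dd\nu(z)\le p\,Y(u)^{1-1/p}I_u(x).
\]
Hence $Y(u)^{1/p}\le\varepsilon+\int_0^uI_v(x)\dd v$. Let $\varepsilon\to0$ and $R\to\infty$.

(d) We recall the argument. For bounded Lipschitz $\phi$, the Hopf--Lax functions
\[
\phi_t(x)=\inf_y\Big\{\phi(y)+\frac{d^p(x,y)}{p\,t^{p-1}}\Big\}
\]
solve $\partial_t\phi_t=-|\nabla\phi_t|^{p'}/p'$ almost everywhere. Put $f_t=f+(1-t)^p(1-f)\ge(1-t)^p$. By the hypothesis and Young's inequality,
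\[
\frac{\dd}{\dd t}\int\phi_tf_t\dd\nu\le p(1-t)^{p-1}H\|\nabla\phi_t\|_{p'}-\frac{(1-t)^p}{p'}\|\nabla\phi_t\|_{p'}^{p'}\le\frac{(pH)^p}p .
\]
Integrate over $[0,1]$. By Kantorovich duality, the supremum over $\phi$ of $\int\phi_1f\dd\nu-\int\phi\dd\nu$ is $W_p^p(f\nu,\nu)/p$.
\end{proof}

\end{document}
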